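# A Short Proof of Linear Convergence for the Asynchronous Push-sum Dual Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ren and Zheng introduced the asynchronous push-sum dual gradient (APDG) algorithm for distributed model predictive control (DMPC) and stated that it converges at an $R$-linear rate. This paper gives a short, self-contained convergence proof. We select one iterate from each block of time and show that the selected iterates follow an inexact proximal point method. A single scalar Lyapunov function then gives an explicit rate under an explicit step-size bound, without strong convexity of the dual function. The original statement leaves two constants free. We prove that it holds for suitable values of these constants, and we show by an example that it is false for arbitrary values.

**Index Terms.** Distributed model predictive control, asynchronous push-sum, gradient tracking, $R$-linear convergence, error bound.

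## I. Introduction

Dual decomposition allows the subsystems of a DMPC scheme to enforce a global constraint by agreeing on a multiplier. Over directed networks, agreement can be reached by push-sum, as in the synchronous method of [2]. The APDG algorithm of Wang, Ren and Zheng [1] combines push-sum with gradient tracking and with the asynchronous step-size scheme of [3]. Their main result, [1, Theorem 1], asserts $R$-linear convergence of the multipliers and the inputs.

The argument in [1] couples four error sequences through a $4\times4$ gain matrix and estimates a determinant. The proof of the four underlying inequalities is omitted there. Two further points prevent us from simply shortening that argument. It treats the dual functions as strongly convex, although their gradients are bounded. It also concludes that the gradient trackers vanish, although they track the dual gradient, which is nonzero at the optimum whenever a global constraint is slack.

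Linear rates are known for several related algorithms. Systems of gain inequalities are used for time-varying networks in [4] and for asynchronous unconstrained problems in [5], [6]. The closest constrained result is that of Tian, Sun and Scutari [7], who treat an asynchronous method under the Luo–Tseng error bound. Their method mixes feasible points, whereas APDG mixes unprojected variables that can drift to infinity. Liu et al. [8] do mix unprojected variables, but they use doubly stochastic weights, strong convexity and geometrically growing steps. None of these results applies to APDG.

This paper makes two contributions.

(1) We prove $R$-linear convergence of APDG from one push-sum estimate and one descent inequality. There is no gain matrix and no separate recursion for the consensus error. The proof covers the actual DMPC dual, as well as the strongly convex setting envisaged in [1].

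(2) We determine the sense in which [1, Theorem 1] is true. Its formulas contain constants $c_9$ and $\pi_4$ whose values are not fixed. The formulas are valid for suitable values (Corollary 1). For arbitrary values, both the rate and the step-size range can fail (Proposition 1), so no proof exists under that reading.

Several ingredients are borrowed. The perturbed push-sum estimate is of the type developed in [9], and exponential weighting of past errors is used in [4]. The inexact proximal point method is due to Rockafellar [10]. Combining an error bound with the finiteness of the set of critical values follows Luo and Tseng [11]. The steps that we have not found elsewhere are the selection of iterates and the scalar clock in Appendix III.

Sections II and III describe the problem and the algorithm. Section IV states the convergence results, Section V gives the counterexample, and Section VI concludes. The proofs are in the appendices.

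**Notation:** $\|\cdot\|$ is the Euclidean norm, and $[\cdot]_+$ is the componentwise positive part. For a stack $a=(a^j)_j$ of vectors or scalars indexed by nodes, $\|a\|_*=\sum_j\|a^j\|$ and $\mathbf 1^\top a=\sum_ja^j$. Network matrices act on the node index, and $p\otimes g$ is the stack $(p^jg)_j$. For an index set $I$, the vector $\lambda_I$ is $\lambda$ with its entries outside $I$ set to zero. We write $\mathbb R^I=\{\lambda:\lambda=\lambda_I\}$ and $\nabla_If=(\nabla f)_I$.

## II. Problem Formulation

### A. Optimization Problem

For a fixed measured state, the DMPC problem of [1] has the form
$$
\min_{u^i\in\mathcal U^i_T}\ \sum_{i=1}^MJ^i(u^i)\quad\text{s.t.}\quad\sum_{i=1}^M(H^iu^i-b^i)\preceq\mathbf 0. \tag{1}
$$
The polytope $\mathcal U^i_T$ encodes the state, input and terminal constraints of subsystem $i$. The cost $J^i$ is quadratic, and its Hessian has extreme eigenvalues $0<\mu^i\le l^i$. The vector $b^i\in\mathbb R^n$ absorbs the measured state and the tightened global bound. As in [1], problem (1) is assumed feasible.

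### B. Dual Problem

The dual problem is to minimize $f=\sum_if^i$ over $\lambda\succeq\mathbf 0$, where
$$
f^i(\lambda)=\max_{u\in\mathcal U^i_T}\{-J^i(u)-\lambda^\top(H^iu-b^i)\},\qquad\lambda\in\mathbb R^n.
$$
The maximizer $u^i(\lambda)$ is the projection of an affine function of $\lambda$ onto $\mathcal U^i_T$, in the norm defined by the Hessian. Projection onto a polyhedron is piecewise affine, with finitely many polyhedral pieces [12, Ch. 4]. Hence $u^i(\cdot)$ is piecewise affine, and it is Lipschitz with constant $\|H^i\|/\mu^i$.

Each $f^i$ is convex, with $\nabla f^i(\lambda)=b^i-H^iu^i(\lambda)$. Following [1], put
$$
L=\max_i\frac{\|H^i\|^2}{\mu^i}>0,\qquad\vartheta=\min_i\frac{\lambda_{\min}(H^i(H^i)^\top)}{l^i}.
$$
Then $\nabla f^i$ is bounded and $L$-Lipschitz. By weak duality, $f$ is bounded below on $\lambda\succeq\mathbf 0$. The next lemma takes the place of strong convexity.

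**Lemma 1.** There are $\nu\in(0,ML]$ and $\varepsilon_0>0$ with the following property. If $I\subseteq\{1,\dots,n\}$, $\zeta\in\mathbb R^I$ and $\|\nabla_If(\zeta)\|\le\varepsilon_0$, then $f$ attains a minimum value $f_I$ on $\mathbb R^I$, and
$$
f(\zeta)-f_I\le\|\nabla_If(\zeta)\|^2/\nu. \tag{2}
$$

*Proof:* See Appendix I.

## III. APDG Algorithm

### A. The Augmented System

Theorem 1 of [1] concerns the augmented system of [1, Section III-B], which we now recall. There are $M$ real nodes, forming the set $\mathcal V$. Each has a chain of $\eta$ virtual nodes that hold delayed messages, so there are $\hat M=M(\eta+1)$ nodes in all. At every tick $k\ge0$, at least one real node is active.

The column-stochastic matrix $\mathcal A(k)$ acts as follows.

- An inactive real node keeps its content.
- An active real node divides its content equally among itself and its out-neighbors. It keeps its own share, as in [3]. The share for a neighbor $j$ is placed at $j$ or in the chain of $j$.
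- Content in the chain of $j$ moves one place toward $j$.

Let $\bar a\in(0,1]$ be a lower bound for the positive entries of these matrices. Starting from $y(0)=\mathbf 1$ and $z(0)=d(0)=\mathbf 0$, the iteration is
$$
\begin{aligned}
y(k+1)&=\mathcal A(k)y(k),\qquad w(k+1)=\mathcal A(k)z(k),\\
v^i(k+1)&=w^i(k+1)/y^i(k+1),\qquad\lambda^i(k+1)=[v^i(k+1)]_+\quad(i\in\mathcal V),\\
d(k+1)&=\mathcal A(k)d(k)+\nabla(k+1)-\nabla(k),\\
z(k+1)&=w(k+1)-\Lambda(k)d(k).
\end{aligned}\tag{3}
$$
Here $\nabla^i(k)=\nabla f^i(\lambda^i(k))$ for $i\in\mathcal V$ and $k\ge1$, and all other entries of $\nabla(k)$ are zero. The diagonal matrix $\Lambda(k)$ contains the step-sizes $\alpha^j(k)$. The primal iterates are $u^i(\lambda^i(k))$.

**Assumption 1.** (1) The communication digraph is strongly connected. (2) Each real node is active at least once in any $\eta_1$ consecutive ticks. (3) For some $\kappa\ge1$, we have $\beta\le\alpha^j(k)\le\kappa\beta$ at active real nodes, and $\alpha^j(k)=0$ at all other nodes.

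**Remark 1.** These are the properties that [1] draws from its Assumptions 2–4. Part (2) holds for some $\eta_1$ because the times between activations lie between two positive constants. Part (3), with $\kappa=M\eta+1$, is the consequence of the counter bound that [1] quotes from [3, Lemma 1].

In [3], an active node sets its counter to one more than the largest counter received. The largest counter then grows by at most one per tick, and each value spreads through the network in a bounded number of ticks. The counters therefore stay a bounded distance apart. The pseudocode of [1] instead sets the counter to the local iteration number, which would give a slower node unbounded steps. We adopt the bound used in the analysis of [1], not this line of its pseudocode.

### B. A Push-sum Estimate

Define the network constants
$$
D=M(\eta_1+\eta),\qquad\theta=\bar a^D,\qquad C=\frac{6D}{\theta},\qquad T=\Big\lceil\frac{4\kappa C}{\theta^2}\Big\rceil. \tag{4}
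$$
Let $p(k)=y(k)/\hat M$, which is a probability vector. For a sequence of stacks $a(k)$ and $i\in\mathcal V$, define
$$
R^i[a](k)=\frac{(\mathcal A(k-1)a(k-1))^i}{p^i(k)}.
$$
This ratio is linear in $a$, and $v^i(k)=R^i[z](k)/\hat M$.

**Lemma 2.** Under Assumption 1, $p^i(k)\ge\theta$ for $i\in\mathcal V$ and $k\ge D$. Moreover, suppose that $a(0)=\mathbf 0$ and
$$
a(k+1)=\mathcal A(k)a(k)+\varphi(k),\qquad\|\varphi(k)\|_*\le c\,\omega^k\quad(0\le k<t),
$$
where $2^{-1/T}\le\omega\le1$. Then
$$
\|a(k)-p(k)\otimes\mathbf 1^\top a(k)\|_*\le Cc\,\omega^k\qquad(0\le k\le t), \tag{5}
$$
$$
\|R^i[a](k)-\mathbf 1^\top a(k-1)\|\le Cc\,\omega^{k-1}/\theta\qquad(i\in\mathcal V,\ D\le k\le t). \tag{6}
$$

*Proof:* See Appendix II.

## IV. Convergence Analysis

**Theorem 1.** Let Assumption 1 hold, and let
$$
0<\beta\le\bar\beta:=\frac{\theta\hat M}{10^4\kappa^2CTML},\qquad\delta:=1-\frac{\theta^2\nu\beta}{1400\,\kappa\hat M}. \tag{7}
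$$
Then there is a dual solution $\lambda_\star$ such that, for every $i\in\mathcal V$,
$$
\|\lambda^i(k)-\lambda_\star\|=\mathcal O(\delta^k),\qquad\|u^i(\lambda^i(k))-u^i_\star\|=\mathcal O(\delta^k), \tag{8}
$$
where $(u^i_\star)_i$ is the solution of (1). The first estimate also holds, with $\nu=M\vartheta$, if the $f^i$ are replaced by arbitrary $\vartheta$-strongly convex functions with $L$-Lipschitz gradients.

*Proof:* See Appendix III.

**Remark 2.** The bound $\bar\beta$ is a network constant divided by $L$. It does not depend on $\nu$. The theorem allows $\vartheta=0$ and nonunique dual solutions. The constants in (7) are conservative.

We now recover the statement in [1]. It asserts (8) for $0<\beta<\beta_2$, with rate $\delta'$ in place of $\delta$, where
$$
\beta_2=\frac{(1-\xi)^2}{\mathcal L},\qquad\delta'=\max\{1-(\vartheta-c_9)\beta,\ \sqrt{\mathcal L\beta}+\xi\}, \tag{9}
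$$
and $\mathcal L=(c_{11}+c_{10}L)(c_{12}+c_{13})$. The case distinction in [1] selects the larger of the two terms in $\delta'$. The constants $c_9\in(0,\vartheta)$ and $\pi_4>1$ are left free.

We need only two facts about the remaining constants, both immediate from their definitions in [1]:

- $\xi\in(0,1)$ and the positive numbers $c_9c_{10},c_{11},c_{12},c_{13}$ depend only on the network, the dimensions and $\pi_4$;
- $c_{11}\ge1$ and $c_{13}\ge\pi_4$.

**Corollary 1.** Let Assumption 1 hold and let $\vartheta>0$. Choose $c_9\in(0,\vartheta)$ and $\pi_4$ so that
$$
\vartheta-c_9\le\frac{\theta^2\nu}{1400\,\kappa\hat M},\qquad\pi_4>\max\{1,1/\bar\beta\}.
$$
Then the conclusion of [1, Theorem 1] holds for every $\beta\in(0,\beta_2)$, with the rate $\delta'$ in (9).

*Proof:* We have $\beta_2\le1/\mathcal L\le1/\pi_4<\bar\beta$ and $\delta'\ge1-(\vartheta-c_9)\beta\ge\delta$. Apply Theorem 1. ∎

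## V. A Counterexample

Some restriction on the free constants is necessary. Consider two identical scalar subsystems $x^i(t+1)=u^i(t)$ with horizon $N=1$ and global constraint $\sum_i(x^i+u^i)\le1$. Given $L>0$, use the following data in the formulation of [1]:

- weights $Q^i=R^i=1/(4L)$, so that $P^i=1/(4L)$ and $K^i=0$;
- state and input sets $[-1,1]$, and terminal sets $[-\frac12,\frac14]$;
- tightening parameters $\gamma=\epsilon=\frac18$, and measured states $x^i=\frac12$.

Up to an additive constant, problem (1) then has $J^i(u)=u^2/(2L)$, with $\mathcal U^i_T=[-\frac12,\frac14]$, $H^i=1$ and $b^i=-\frac18$. Thus $\vartheta=L$, and
$$
\nabla f^i(\lambda)=\min\{L\lambda,\tfrac12\}-\tfrac18\quad(\lambda\ge0),\qquad\lambda_\star=\frac1{8L}.
$$
Let the subsystems be linked in both directions and be active at every integer time, with no delay. With delay bound $\tau=\frac12$, the formulas of [1] give $\eta=2$ and $\hat M=6$. Every step-size equals $\beta$, under either counter rule of Remark 1.

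**Proposition 1.** In this example, take $c_9=\vartheta/4$ and fix any $\pi_4>1$.

(1) For every $L$ and all sufficiently small $\beta>0$, the error $|\lambda^i(k)-\lambda_\star|$ is not $\mathcal O((\delta')^k)$.

(2) For all sufficiently large $L$, the iterates with $\beta=\beta_2/2$ do not converge to $\lambda_\star$.

*Proof:* See Appendix IV.

**Remark 3.** These failures are not caused by the lack of strong convexity, since the same proof applies to $\nabla f^i(\lambda)=L\lambda-\frac18$. Nor are they caused by the equality $\vartheta=L$. Adding an unused second input with Hessian entry $1.1/L$ gives $\vartheta=L/1.1$ and changes neither the iteration nor the conclusions.

## VI. Conclusion

We proved that the augmented APDG iteration converges $R$-linearly whenever its step-size is at most a network constant divided by $L$. This yields the theorem of [1] for suitable values of its free constants, and the example shows that those values cannot be arbitrary. The termination rule and the closed-loop results of [1] were not examined.

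## Appendix I: Proof of Lemma 1

We use Hoffman's bound [13] in the following form. If an affine map $G$ has a zero in a polyhedron $\mathcal P$, then there is a constant $c$ such that every $\zeta\in\mathcal P$ is within distance $c\|G(\zeta)\|$ of a zero of $G$ in $\mathcal P$.

Cover each subspace $\mathbb R^I$ by finitely many polyhedra $\mathcal P\subseteq\mathbb R^I$ on which $\nabla_If$ is affine. Each image $\nabla_If(\mathcal P)$ is a polyhedron, so it is closed. Choose $\varepsilon_0>0$ smaller than the distance from $\mathbf 0$ to every image that does not contain $\mathbf 0$.

A point $\zeta$ as in the lemma then lies in a piece containing a zero of $\nabla_If$. Hoffman's bound gives such a zero $\zeta'$ with $\|\zeta-\zeta'\|\le\|\nabla_If(\zeta)\|/\nu$. Since there are finitely many pieces, one $\nu\in(0,ML]$ serves for all of them. By convexity, $\zeta'$ minimizes $f$ on $\mathbb R^I$, and
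$$
f(\zeta)-f(\zeta')\le\langle\nabla_If(\zeta),\zeta-\zeta'\rangle\le\|\nabla_If(\zeta)\|^2/\nu.\qquad∎
$$

## Appendix II: Proof of Lemma 2

Content at any node reaches a real node within $\eta$ ticks. From there, a positive fraction crosses any prescribed outgoing edge within $\eta_1+\eta$ ticks. Real nodes have positive diagonal weights at every tick. Hence any node is joined to any real node by a path of exactly $D$ ticks with positive weights.

It follows that every product $\Phi$ of $D$ consecutive matrices has all entries in its real rows at least $\theta$. This gives $p^i(k)\ge\theta$ for $k\ge D$.

Subtracting $\theta$ from each entry of one real row of $\Phi$ leaves a nonnegative matrix with column sums $1-\theta$. The subtraction does not change the action on zero-sum stacks. Thus $\Phi$ contracts the norm $\|\cdot\|_*$ of such stacks by the factor $1-\theta$. A single $\mathcal A(k)$ does not increase this norm.

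The stack $\tilde a(k)=a(k)-p(k)\otimes\mathbf 1^\top a(k)$ satisfies $\tilde a(0)=\mathbf 0$ and
$$
\tilde a(k+1)=\mathcal A(k)\tilde a(k)+\big(\varphi(k)-p(k+1)\otimes\mathbf 1^\top\varphi(k)\big).
$$
The bracket has zero sum and norm at most $2c\omega^k$. Also, $\omega^{-D}\le2^{D/T}\le1+D/T\le1+\theta/2$. Grouping the past inputs in runs of length $D$, we obtain
$$
\|\tilde a(k)\|_*\le2c\,\omega^kD\sum_{j\ge0}(1-\theta)^j(1+\theta/2)^{j+1}\le\frac{6D}{\theta}\,c\,\omega^k.
$$
This is (5). The vector in (6) equals $(\mathcal A(k-1)\tilde a(k-1))^i/p^i(k)$, so (6) follows. ∎

## Appendix III: Proof of Theorem 1

Apart from the final statement about the inputs, we use only the following properties:

- the $f^i$ are convex with $L$-Lipschitz gradients;
- on the nonnegative orthant, $f$ is bounded below and $\nabla f$ is bounded on sublevel sets;
- the conclusion of Lemma 1 holds.

Strongly convex $f^i$ with $L$-Lipschitz gradients have all these properties, with $\nu=M\vartheta$. Both cases of the theorem are therefore proved together. Put
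$$
\Gamma_-=\frac{\theta\beta T}{2\hat M},\qquad\Gamma_+=\frac{4\kappa\beta T}{\hat M}.
$$
The step-size bound (7) implies
$$
72\,CML\,\Gamma_+\le\frac{\theta}{32\kappa}=\frac{\Gamma_-}{4\Gamma_+},\qquad\text{and in particular}\quad ML\Gamma_+\le\tfrac13. \tag{10}
$$

***Part I.*** *Reduction to an inexact proximal point method.*

For $m\ge1$, define the block
$$
\mathcal B_m=\{\lambda^i(k):i\in\mathcal V,\ mT\le k\le(m+1)T\}.
$$
Consecutive blocks intersect. Choose $\lambda_1\in\mathcal B_1$ and $\lambda_2\in\mathcal B_2$ arbitrarily. For $m\ge3$, let $\lambda_m$ be a point of $\mathcal B_m$ **farthest from** $\lambda_{m-2}$, and put $q_m=\|\lambda_m-\lambda_{m-2}\|$.

Then $\operatorname{diam}\mathcal B_m\le2q_m$. Thus one step length controls both the disagreement between nodes and their motion throughout the block.

Write $\lambda_m=\lambda^{i_m}(k_m)$ with $mT\le k_m\le(m+1)T$, and put $v_m=v^{i_m}(k_m)$. Then $\lambda_m=[v_m]_+$ and $T\le k_m-k_{m-2}\le3T$.

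Choose $r_2>0$ so large that $\|\nabla(k)-\nabla(3T)\|_*\le2MLr_2$ for $0\le k\le3T$. For $m\ge3$, set $r_m=\max\{q_m,r_{m-1}/2\}$. Then
$$
\operatorname{diam}\mathcal B_m\le2q_m\le2r_m,\qquad r_{m-1}\le2r_m,\qquad r_m^2\le q_m^2+\tfrac14r_{m-1}^2. \tag{11}
$$

**Lemma 3.** For every $m\ge3$, there are a scalar $\Gamma_m\in[\Gamma_-,\Gamma_+]$ and a vector $e_m$ such that
$$
v_m-v_{m-2}=-\Gamma_m\big(\nabla f(\lambda_m)+e_m\big),\qquad\|e_m\|\le\frac{r_m}{4\Gamma_+}. \tag{12}
$$

*Proof:* Fix $m$, and put $g=\nabla f(\lambda_m)$, $t=(m+1)T$ and $\psi(k)=2^{(t-k)/T}$. We apply Lemma 2 three times.

*Step 1: the trackers.* Let $\nabla_m$ be the stack with entries $\nabla f^i(\lambda_m)$ at real nodes and zero elsewhere. Suppose that $sT\le k\le(s+1)T$ with $3\le s\le m$. Passing through the intersecting blocks $\mathcal B_s,\dots,\mathcal B_m$ and using (11), we get
$$
\|\nabla(k)-\nabla_m\|_*\le2ML\sum_{j=s}^mr_j\le4ML\,2^{m-s}r_m\le4MLr_m\psi(k).
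$$
By the choice of $r_2$, the same inequalities hold with $s=2$ for $0\le k\le3T$.

The input $\nabla(k+1)-\nabla(k)$ of the recursion for $d$ therefore has norm at most $8MLr_m\psi(k)$ for $k<t$. Also, $\mathbf 1^\top d(k)=\mathbf 1^\top\nabla(k)$ is within $4MLr_m\psi(k)$ of $g$. Estimate (5) with $\omega=2^{-1/T}$ gives
$$
\|d(k)-p(k)\otimes g\|_*\le(8C+4)MLr_m\psi(k)\le9CMLr_m\psi(k)\qquad(k\le t). \tag{13}
$$

*Step 2: a scalar clock.* Define $h(0)=\mathbf 0$ and
$$
h(k+1)=\mathcal A(k)h(k)+\Lambda(k)p(k).
$$
The input is nonnegative and has norm at most $\kappa\beta$. For $k\ge D$, its norm is at least $\theta\beta$, because some real node is active. Hence $\mathbf 1^\top h$ increases by an amount in $[\theta\beta T,3\kappa\beta T]$ between ticks $k_{m-2}-1$ and $k_m-1$.

By (6) with $\omega=1$, each ratio $R^i[h](k)$ with $k\ge D$ is within $C\kappa\beta/\theta\le\theta\beta T/4$ of $\mathbf 1^\top h(k-1)$. Consequently,
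$$
\Gamma_m:=\frac{R^{i_m}[h](k_m)-R^{i_{m-2}}[h](k_{m-2})}{\hat M}\in[\Gamma_-,\Gamma_+].
$$

*Step 3: removal of the drift.* The stack $\tilde z=z+h\otimes g$ starts at zero and satisfies
$$
\tilde z(k+1)=\mathcal A(k)\tilde z(k)-\Lambda(k)\big(d(k)-p(k)\otimes g\big).
$$
By (13), its input has norm at most $c\psi(k)$, where $c=9\kappa\beta CMLr_m$. For $k\ge k_{m-2}-1$, we have $\psi(k)\le2^{3+1/T}\le9$.

Thus $\mathbf 1^\top\tilde z$ changes by at most $27cT$ between ticks $k_{m-2}-1$ and $k_m-1$. Applying (6) at both ends, and using $2C/\theta\le T/2$, gives
$$
\big\|R^{i_m}[\tilde z](k_m)-R^{i_{m-2}}[\tilde z](k_{m-2})\big\|\le27cT+\frac{18cC}{\theta}\le32cT.
$$
By linearity, the vector on the left is $\hat M(v_m-v_{m-2}+\Gamma_mg)$. With (10), this yields
$$
\|v_m-v_{m-2}+\Gamma_mg\|\le72\,CML\Gamma_+r_m\le\frac{\Gamma_-r_m}{4\Gamma_+}.
$$
Dividing by $\Gamma_m\ge\Gamma_-$ proves (12). ∎

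The network plays no further role in the proof.

***Part II.*** *Descent.*

Let $\Delta_m=\lambda_m-\lambda_{m-2}$. The positive part satisfies $q_m^2\le\langle v_m-v_{m-2},\Delta_m\rangle$. By convexity and (12),
$$
f(\lambda_m)-f(\lambda_{m-2})\le\langle\nabla f(\lambda_m),\Delta_m\rangle\le\frac{-q_m^2+r_m^2/4}{\Gamma_+}.
$$
Define $V_m=\Gamma_+\big(f(\lambda_m)+f(\lambda_{m-1})\big)+r_m^2/4$. The last inequality in (11) gives
$$
V_m\le V_{m-1}-\tfrac12r_m^2\qquad(m\ge3). \tag{14}
$$

Since $f$ is bounded below on the orthant, $V_m$ converges and $r_m\to0$. The values $f(\lambda_m)$ are bounded, and hence so are the gradients $\nabla f(\lambda_m)$.

By (11), $\|\lambda_m-\lambda_{m-1}\|\to0$, so $f(\lambda_m)-f(\lambda_{m-1})\to0$. Therefore $f(\lambda_m)$ has a limit $f_\infty$, and $W_m:=V_m-2\Gamma_+f_\infty$ decreases to zero.

***Part III.*** *Rate and optimality.*

Let $I=I_m$ be the set of coordinates in which both $\lambda_m$ and $\lambda_{m-2}$ are positive, and put $\zeta_m=(\lambda_m)_I$. Outside $I$, each entry of $\lambda_m$ is either zero or equal to that of $\Delta_m$. Hence $\|\lambda_m-\zeta_m\|\le r_m$.

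On $I$ the projection changes nothing, so (12) gives $(\Delta_m)_I=-\Gamma_m(\nabla f(\lambda_m)+e_m)_I$. Using (10), we find
$$
\|\nabla_If(\zeta_m)\|\le\frac{r_m}{\Gamma_-}+\frac{r_m}{4\Gamma_+}+MLr_m\le\frac{2r_m}{\Gamma_-}.
$$
For large $m$, Lemma 1 therefore gives
$$
0\le f(\zeta_m)-f_{I_m}\le\frac{4r_m^2}{\nu\Gamma_-^2}. \tag{15}
$$
The gradients $\nabla f(\lambda_m)$ are bounded and $\|\lambda_m-\zeta_m\|\to0$, so $f(\zeta_m)\to f_\infty$. By (15), $f_{I_m}\to f_\infty$. There are only finitely many index sets, so $f_{I_m}=f_\infty$ for all large $m$.

Next consider a coordinate in which $\lambda_m-\zeta_m$ is nonzero. In that coordinate, $v_m$ is positive and $v_{m-2}$ is not. By (12), the corresponding entry of $\nabla f(\lambda_m)+e_m$ is negative. Since $\lambda_m-\zeta_m\succeq\mathbf 0$, convexity gives
$$
f(\lambda_m)-f(\zeta_m)\le\langle\nabla f(\lambda_m),\lambda_m-\zeta_m\rangle\le-\langle e_m,\lambda_m-\zeta_m\rangle\le\frac{r_m^2}{4\Gamma_+}. \tag{16}
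$$

Put $S=\Gamma_+/(\nu\Gamma_-^2)$. By (10) and $\nu\le ML$, we have $S\ge3$. Adding (15) and (16) gives
$$
\Gamma_+\big(f(\lambda_m)-f_\infty\big)\le(4S+\tfrac14)\,r_m^2
$$
for large $m$. Using $r_{m-1}\le2r_m$ and then (14), we conclude that
$$
W_m\le(20S+\tfrac32)\,r_m^2\le41S\,(W_{m-1}-W_m).
$$
Thus $W_m\le W_{m-1}/(1+\chi)$ for large $m$, where
$$
\chi=\frac1{41S}=\frac{\theta^2\nu\beta T}{656\,\kappa\hat M}\le\frac1{123}.
$$
Bernoulli's inequality gives
$$
(1+\chi)^{-1/(2T)}\le1-\frac{\chi}{2T(1+\chi)}\le\delta.
$$
Since $r_m^2\le2W_{m-1}$, it follows that $r_m=\mathcal O(\delta^{mT})$. Consecutive blocks intersect, and their diameters are at most $2r_m$. All the sequences $\lambda^i(k)$ therefore converge to a common point $\lambda_\star\succeq\mathbf 0$, with error $\mathcal O(\delta^k)$.

It remains to identify the limit. By (12),
$$
v_m-v_{m-2}=-\Gamma_m\big(\nabla f(\lambda_\star)+o(1)\big),\qquad\Gamma_m\ge\Gamma_->0.
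$$
A negative entry of $\nabla f(\lambda_\star)$ would drive that entry of $v_m$, and hence of $\lambda_m$, to $+\infty$. This is impossible. A positive entry drives that entry of $v_m$ to $-\infty$, so the corresponding entry of $\lambda_\star$ is zero. Hence
$$
\nabla f(\lambda_\star)\succeq\mathbf 0,\qquad\lambda_\star^\top\nabla f(\lambda_\star)=0,
$$
and $\lambda_\star$ is dual optimal.

In the DMPC case, $\nabla f(\lambda_\star)=\sum_i\big(b^i-H^iu^i(\lambda_\star)\big)$. The two conditions above are then feasibility and complementary slackness for the Lagrangian minimizers $u^i(\lambda_\star)$. Thus $u^i(\lambda_\star)=u^i_\star$. The second estimate in (8) follows because $u^i(\cdot)$ is Lipschitz. ∎

## Appendix IV: Proof of Proposition 1

By symmetry, the two real nodes carry equal values, so we drop the superscript $i$ on the iterates. The virtual nodes carry no $z$ or $d$, and their initial $y$-mass reaches the real nodes in two ticks. At a real node, therefore, $y(k)=3$ for $k\ge2$, and $d(k)=\nabla f^1(\lambda(k))$ for $k\ge1$. System (3) reduces to
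$$
v(1)=v(2)=0,\qquad v(k+2)=v(k+1)-\tfrac\beta3\nabla f^1([v(k)]_+)\quad(k\ge1). \tag{17}
$$
Put $e(k)=\lambda_\star-v(k)$ and $a=\beta L/3$. Whenever $0\le v(k)\le4\lambda_\star$, this reads
$$
e(k+2)=e(k+1)-a\,e(k). \tag{18}
$$

(1) Let $a\le\frac14$. We show by induction that
$$
0<(1-2a)e(k)\le e(k+1)\le e(k)\le\lambda_\star.
$$
This holds for $k=1$. If it holds for $k$, then (18) applies and $e(k)\le2e(k+1)$, which gives it for $k+1$.

Consequently, $|\lambda(k)-\lambda_\star|\ge\lambda_\star(1-2\beta L/3)^k$. For small $\beta$, however, (9) gives $\delta'=1-3\beta L/4$, which is strictly smaller than $1-2\beta L/3$.

(2) The costs enter $\mathcal L$ only through the ratio $L/c_9=4$, so $\beta_2$ does not depend on $L$. Take $L>6/\beta_2$ and $\beta=\beta_2/2$, so that $a>1$.

Suppose that $\lambda(k)\to\lambda_\star$. Since $\lambda_\star>0$, recursion (18) holds for all large $k$ and $e(k)\to0$. Both characteristic roots of (18) have modulus $\sqrt a>1$, so $e(k)=0$ for all large $k$.

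By (17), the equalities $e(k+2)=e(k+1)=0$ force $\nabla f^1([v(k)]_+)=0$, and hence $e(k)=0$. Backward induction gives $e(1)=0$, contradicting $e(1)=\lambda_\star>0$. ∎
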